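\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}

\title{\Large\bfseries A Locating Theorem for Differential Inclusions Governed by Arbitrary Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

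\begin{document}
\maketitle

\begin{abstract}
We locate the $\omega$-limit sets of differential inclusions governed by an arbitrary maximally monotone operator in a Hilbert space, with a set-valued perturbation and a vanishing forcing term. The location is obtained from a proximal inequality for a pair of lower semicontinuous functions. It requires no interiority or local boundedness condition on the operator and no weak lower semicontinuity. In finite dimensions, it applies to bounded and unbounded solutions alike. We show that the locating theorem of Dao, Saoud, and Th\'era can fail for discontinuous functions, and we recover a corrected form of it as a special case. For single-valued Lipschitz perturbations, a converse shows that the location is exact on compact invariant subsets of the domain of the operator.
\end{abstract}

\section{Introduction}

Dao, Saoud, and Th\'era \cite{DST} recently used a pair $(V,W)$ of lower semicontinuous functions to locate the $\omega$-limit set of a bounded solution of
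\begin{equation}\label{eq:single}
\dot x(t)\in f(x(t))-A(x(t)),
\end{equation}
where $A$ is maximally monotone on $\R^n$ and $f$ is Lipschitz continuous. Their main theorem starts from a closed set $S\subseteq\inte(\dom A)$ known to contain the $\omega$-limit set. It then discards the part $S_W^+$ of $S$ on which $V$ decreases at a positive rate $W$. Our aim is to free this result from its restrictions on the operator and on the space, and to determine which discontinuities of $V$ it tolerates.

\subsection{Background on locating theorems and Lyapunov pairs}

Arsie and Ebenbauer \cite{AE} treated the locating problem for differential equations and smooth $V$. Dontchev, Krastanov, and Veliov \cite{DKV} treated it for nonautonomous inclusions with locally bounded right-hand side and locally Lipschitz $V$. A parallel theory rests on chain recurrence \cite{Conley,MST,BH}. Its version for differential inclusions, due to Bena\"im, Hofbauer, and Sorin \cite{BHS}, uses a continuous Lyapunov function whose set of critical values has empty interior.

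When $V$ is only lower semicontinuous, one must first deduce its decrease along solutions from a subdifferential inequality. The criteria of Adly, Hantoute, and Th\'era \cite{AHT1,AHT2} concern weakly lower semicontinuous functions. Those of Adly, Hantoute, and Nguyen involve bounds on the minimal section of $A$ \cite{AHN1} or are finite dimensional \cite{AHN2}. Saoud, Th\'era, and Dao \cite{STD} reach the boundary of $\dom A$ in $\R^n$ when $A$ is the sum of a normal cone and a bounded mapping. General operators are covered in \cite{KS,CM,Bothe}, by criteria that involve the semigroup generated by $A$.

\subsection{Motivation}

An interiority condition excludes the points where a unilateral constraint is active. It also excludes differential operators, whose domains have empty interior. We therefore consider an arbitrary maximally monotone operator $A$ on a real Hilbert space $H$ and the inclusion
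\begin{equation}\label{eq:forced}
\dot x(t)\in F(x(t))-A(x(t))+e(t),\qquad t\ge0,
\end{equation}
where $F$ is locally one-sided Lipschitz and $e$ vanishes at infinity. The associated autonomous inclusion is
\begin{equation}\label{eq:auto}
\dot u(t)\in F(u(t))-A(u(t)).
\end{equation}

Two difficulties arise. First, the usual proximal arguments need minimizers that may not exist, and perturbing the problem creates errors proportional to the unbounded operator $A$. We avoid these errors with a variational principle whose penalties are centered on moving solutions. The resulting criterion, Theorem~\ref{thm:decrease}, is to our knowledge new even for $F=\{0\}$.

Second, the values of $V$ on $S\setminus S_W^+$ do not record its jumps there. For this reason \cite[Theorem~3.2]{DST} fails without a further hypothesis; see Example~\ref{ex:counter}. We replace these values by a set of \emph{exceptional values}, defined through the boundaries in $S$ of the sublevel sets of $V$. In particular, continuity of $V|_S$ at the points of $S\setminus S_W^+$ repairs the theorem, and jumps elsewhere are harmless. The solution need never enter $\dom V$, and its boundedness can be a conclusion of the theorem.

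\subsection{Content of the paper}

Section~\ref{sec:prel} collects the tools we need. Section~\ref{sec:closed} contains the main theorem, its proof, and examples showing that each type of exceptional value is needed. Section~\ref{sec:inv} gives an invariance principle and the converse.

\section{Preliminaries from variational analysis and monotone operator theory}\label{sec:prel}

Topological notions in $H$ refer to the norm unless otherwise stated. We write $\ball(y;r)$ for the open ball and $\bd_S$ for the boundary relative to $S$. The class of proper lower semicontinuous functions $V:H\to\R\cup\{+\infty\}$ is denoted by $\mathcal F(H)$. We put $[V\le c]_{|S}:=\{y\in S:V(y)\le c\}$, and similarly for $>$ and $=$.

For $y\in\dom V$, a vector $\zeta$ belongs to the \emph{proximal subdifferential} $\partial_PV(y)$ if there is $\mu\ge0$ such that
\[
V(z)\ge V(y)+\langle\zeta,z-y\rangle-\mu\|z-y\|^2\quad\text{for all $z$ near $y$}.
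\]
Outside $\dom V$ this set is empty. By the density theorem \cite[Theorem~1.3.1]{CLSW}, the points where it is nonempty are dense in $\dom V$.

\subsection{Maximally monotone operators}

Let $A:H\rightrightarrows H$ be maximally monotone and let $D:=\cl(\dom A)$. Given a locally integrable $h$, a \emph{solution} of $\dot x\in h-A(x)$ is a continuous $D$-valued function such that
\begin{equation}\label{eq:integral}
\tfrac12\|x(t)-y\|^2-\tfrac12\|x(s)-y\|^2\le\int_s^t\langle h(\tau)-v,x(\tau)-y\rangle\,d\tau
\end{equation}
whenever $s\le t$ and $v\in A(y)$. Strong solutions are solutions in this sense.

We use the following facts from \cite[Chapter~III]{Brezis}. Each initial point in $D$ determines a unique solution. Solutions $x_1,x_2$ associated with $h_1,h_2$ satisfy, for $s\le t$,
\begin{align}
\|x_1(t)-x_2(t)\|&\le\|x_1(s)-x_2(s)\|+\int_s^t\|h_1-h_2\|\,d\tau,\label{eq:contr}\\
\|x_1(t)-x_2(t)\|^2&\le\|x_1(s)-x_2(s)\|^2+2\int_s^t\langle h_1-h_2,x_1-x_2\rangle\,d\tau.\label{eq:contr2}
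\end{align}
For $h=0$ we obtain a semigroup $(\Psi_t)$ of nonexpansive maps of $D$. Hence $\Psi_ty\to y$ as $t\downarrow0$, uniformly on compact sets. Existence and uniqueness persist when a Lipschitz term $f(x)$ is added. The solution of \eqref{eq:single} starting at $y\in\dom A$ has a right derivative at $0$, which belongs to $f(y)-A(y)$.

A solution of \eqref{eq:forced} is a solution of $\dot x\in g+e-A(x)$ for some locally integrable $g$ with $g(t)\in F(x(t))$ a.e. Its \emph{$\omega$-limit set} is
\[
\omega(x):=\bigcap_{T>0}\cl x([T,+\infty)).
\]
A solution of \eqref{eq:auto} defined on $\R$ is called \emph{complete}.

\subsection{Limit trajectories}

Let $(X,d)$ be a compact metric space, let $x:[0,+\infty)\to X$ be uniformly continuous, and let $\Omega$ be its set of cluster points as $t\to+\infty$. A \emph{limit trajectory} is a locally uniform limit $u:\R\to\Omega$ of translates $x(t_k+\cdot)$ with $t_k\to+\infty$. By the Arzel\`a--Ascoli theorem, every such sequence of translates has a convergent subsequence. The set $\cT$ of limit trajectories is compact and invariant under time shifts, and $\Omega=\{u(0):u\in\cT\}$.

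The next lemma is a variant of the classical fact that a limit set contains no proper attractor \cite{Conley,BHS}.

\begin{lemma}\label{lem:boundary}
Let $P$ be a nonempty closed proper subset of $\Omega$. Suppose that $u(s)\in P$ implies $u(t)\in P$ for all $u\in\cT$ and $t\ge s$. Then some limit trajectory lies entirely in $B:=\bd_\Omega P$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $\delta,T>0$ such that each $u\in\cT$ satisfies $d(u(t),B)\ge\delta$ for some $t\in[0,T]$. Otherwise we could choose $u_k\in\cT$ within $1/k$ of $B$ on $[-k,k]$, and a cluster point of $(u_k)$ would lie in $B$.

Decrease $\delta$ so that $K:=\{z\in\Omega\setminus P:d(z,B)\ge\delta\}$ is nonempty. This set is closed, because a point of $P\cap\cl K$ would belong to $B$. Every limit trajectory meets $P\cup K$ during $[0,T]$. With $I_n:=[nT,(n+1)T]$, it follows that
\[
\min_{t\in I_n}d(x(t),P\cup K)\to0.
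\]
Fix $k\ge1$. Call $I_n$ a $P$-interval (resp., a $K$-interval) if $x$ comes within $1/k$ of $P$ (resp., of $K$) on it. All sufficiently late intervals are of at least one kind. Each kind occurs infinitely often, since $P$ and $K$ are nonempty subsets of $\Omega$. Thus there is $n_k\ge k$ such that $I_{n_k}$ is a $P$-interval and $I_{n_k+1}$ is a $K$-interval. A cluster point of $(x(n_kT+\cdot))_k$ meets $P$ during $[0,T]$ and $K$ during $[T,2T]$. This contradicts the assumption on $P$.
\end{proof}

\section{Location via closed sets}\label{sec:closed}

\textbf{Blanket assumptions.} Write $\sigma_F(y,\zeta):=\sup_{\xi\in F(y)}\langle\zeta,\xi\rangle$. The following conditions are in force in this section.
\begin{itemize}
\item[(A1)] $F:D\rightrightarrows H$ has nonempty closed convex values, and $\sigma_F(\cdot,\zeta)$ is upper semicontinuous for each $\zeta$. Every point of $D$ has a neighborhood in $D$ on which $F$ is bounded and satisfies, for some $L>0$,
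\begin{equation}\label{eq:osl}
\sigma_F(z,z-y)-\sigma_F(y,z-y)\le L\|z-y\|^2.
\end{equation}
\item[(A2)] $x$ solves \eqref{eq:forced} on $[0,+\infty)$, where $e$ is locally integrable and $\int_t^{t+1}\|e\|\to0$ as $t\to+\infty$. Bounded subsets of the range of $x$ are relatively compact.
\item[(A3)] $V\in\mathcal F(H)$, and $S$ is closed with $\omega(x)\subseteq S\subseteq\dom V$. The set $\cO\subseteq H$ is open, and $W:\cO\to[0,+\infty]$ is lower semicontinuous.
\end{itemize}
We put $S_W^+:=\{y\in S\cap\cO:W(y)>0\}$.

\begin{remark}
Assumption (A1) holds for locally Lipschitz maps with nonempty closed bounded convex values, and in particular for \eqref{eq:single}. The compactness in (A2) is automatic in $\R^n$. The set $S$ need not be bounded, invariant, or contained in $\cO$.
\end{remark}

\begin{definition}
For $c\in\R$, let $B_c:=\bd_S[V\le c]_{|S}$. We call $c$ \emph{exceptional} if at least one of the following holds:
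\begin{itemize}
\item[(a)] $B_c\not\subseteq\cO$;
\item[(b)] $B_c$ contains a bounded complete solution of \eqref{eq:auto} along which $V$ is constant;
\item[(c)] both $[V\le c]_{|S}$ and $[V>c]_{|S}$ are unbounded.
\end{itemize}
The set of exceptional values is denoted by $\Lambda$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that
\begin{itemize}
\item[$(\mathcal H)$] whenever $y\in\cO$ and $\zeta\in\partial_PV(y)$, we have $y\in\dom A$ and
\[
\sup_{\xi\in F(y)}\,\inf_{v\in A(y)}\langle\zeta,\xi-v\rangle\le-W(y).
\]
\end{itemize}
Then the following hold.
\begin{enumerate}
\item If $c\in\R\setminus\Lambda$ and $\omega(x)$ meets $[V\le c]_{|S}$, then $\omega(x)\subseteq[V\le c]_{|S}$. If, in addition, this sublevel set is bounded, then $x$ is bounded.
\item $V(\omega(x)\cap S_W^+)\subseteq\inte\Lambda$. In particular,
\[
V(S_W^+)\cap\inte\Lambda=\varnothing\quad\Longrightarrow\quad\omega(x)\subseteq S\setminus S_W^+.
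\]
\item If $\inte\Lambda=\varnothing$, then $V$ is constant on $\omega(x)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The requirement $y\in\dom A$ in $(\mathcal H)$ expresses the convention $\inf\varnothing=+\infty$. It is automatic if $\cO\cap\dom V\subseteq\dom A$. Corollary~\ref{cor:jumps} below replaces $\Lambda$ by a set that involves no solutions. Hypothesis $(\mathcal H)$ enters the proof only through inequality \eqref{eq:decrease} below, so any other way of verifying that inequality serves equally well.
\end{remark}

We first establish the decrease of $V$. The proof adapts the Borwein--Preiss iteration \cite{BP}. The idea of fitting a variational principle to the semigroup goes back to Tataru \cite{Tataru}, who used a nonsmooth distance. One-sided Lipschitz conditions were used for strong invariance in \cite{DRW}.

\begin{theorem}\label{thm:decrease}
Under $(\mathcal H)$, every solution $u:[0,T]\to\cO$ of \eqref{eq:auto} satisfies
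\begin{equation}\label{eq:decrease}
V(u(T))+\int_0^TW(u(t))\,dt\le V(u(0)).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $V(u(0))<+\infty$. Let $g(t)\in F(u(t))$ be the selection associated with $u$. By $(\mathcal H)$ and the density theorem, $\cO\cap\dom V\subseteq D$.

\emph{Step 1: Penalization.} Fix $\varepsilon>0$ and a continuous function $w$ with $w+\varepsilon<W\circ u$ on $[0,T]$. Since $W\circ u$ is the limit of a nondecreasing sequence of continuous functions, it suffices by monotone convergence to prove that
\begin{equation}\label{eq:goal}
V(u(T))+\int_0^Tw\le V(u(0)).
\end{equation}
By compactness and lower semicontinuity, there are $r>0$ and $m\in\R$ such that every point of the tube $Q:=\{(t,y)\in[0,T]\times H:\|y-u(t)\|\le r\}$ satisfies
\begin{equation}\label{eq:tube}
y\in\cO,\qquad V(y)>m,\qquad W(y)>w(t)+\varepsilon.
\end{equation}
Cover $u([0,T])$ by finitely many open neighborhoods from (A1) and decrease $r$. We obtain $L>0$ such that, for $(t,y)\in Q$ with $y\in D$, we have $F(y)\subseteq\ball(0;L)$ and \eqref{eq:osl} holds with $z=u(t)$.

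Put $C:=V(u(0))-m+\int_0^T|w|$. Take $\kappa>2C/r^2$ and let $\theta(t):=\kappa\exp(2L(T-t))$. Define
\[
G_0(t,y):=V(y)+\int_0^tw+\frac{\theta(t)}2\|y-u(t)\|^2\quad\text{on }Q,
\]
and $G_0:=+\infty$ elsewhere. This function is lower semicontinuous and bounded below.

\emph{Step 2: Penalties centered on solutions.} Set $(t_0,y_0):=(0,u(0))$ and $\lambda_k:=2^{-k}\varepsilon/(2L)$. Given $G_{k-1}$ and $(t_{k-1},y_{k-1})$, choose $(t_k,y_k)$ such that
\begin{equation}\label{eq:choice}
\gamma_k:=G_{k-1}(t_k,y_k)\le\min\Big\{G_{k-1}(t_{k-1},y_{k-1}),\ \inf G_{k-1}+\frac{\lambda_k}2\,4^{-k}\Big\}.
\end{equation}
Then $y_k\in\cO\cap\dom V\subseteq D$. Let $u_k$ solve $\dot u_k\in g-A(u_k)$ on $[t_k,T]$ with $u_k(t_k)=y_k$. As $u_k$ and $u$ have the same forcing term $g$, estimate \eqref{eq:contr} gives $\|u_k(t)-u(t)\|\le r$. Define the lower semicontinuous function
\[
G_k(t,y):=\begin{cases}G_{k-1}(t,y)+\dfrac{\lambda_k}2\|y-u_k(t)\|^2&\text{if }t\in[t_k,T],\\ +\infty&\text{otherwise}.\end{cases}
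\]
Since $G_k(t_k,y_k)=\gamma_k$, the sequence $(\gamma_k)$ is nonincreasing, with limit $\gamma\le V(u(0))$. The sequence $(t_k)$ is nondecreasing, with limit $\bar t$.

For $j\ge k$ we have $G_k(t_j,y_j)\le\gamma_j\le\gamma_k$, so \eqref{eq:choice} yields
\[
\|y_j-u_k(t_j)\|\le2^{-k}.
\]
For fixed $k$, $u_k(t_j)\to u_k(\bar t)$. Hence $(y_j)$ is a Cauchy sequence, and its limit $\bar y$ satisfies $\|\bar y-u_k(\bar t)\|\le2^{-k}$.

Let $G:=\sup_kG_k$. Lower semicontinuity gives $G_k(\bar t,\bar y)\le\gamma$ for every $k$, while \eqref{eq:choice} gives $\gamma\le\inf G$. Thus $(\bar t,\bar y)$ minimizes $G$. From $G_0(\bar t,\bar y)\le V(u(0))$ we also get
\begin{equation}\label{eq:min}
V(\bar y)+\int_0^{\bar t}w\le V(u(0)),\qquad\|\bar y-u(\bar t)\|^2\le\frac{2C}\kappa<r^2.
\end{equation}

\emph{Step 3: Variation in space.} For $t\in[\bar t,T]$, put
\[
\zeta(t):=\theta(\bar t)(u(t)-\bar y)+\sum_{k\ge1}\lambda_k(u_k(t)-\bar y).
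\]
The series converges uniformly, so $\zeta(\cdot)$ is continuous. Write $\bar\zeta:=\zeta(\bar t)$ and $a:=u(\bar t)-\bar y$. By \eqref{eq:min}, near $\bar y$ the function $G(\bar t,\cdot)$ is the sum of $V$ and a continuous quadratic function whose gradient at $\bar y$ is $-\bar\zeta$. Therefore $\bar\zeta\in\partial_PV(\bar y)$, and $\bar y\in\dom A$ by $(\mathcal H)$.

Moreover, $\|\bar\zeta-\theta(\bar t)a\|\le\varepsilon/(2L)$. Using the bound on $F$ twice and \eqref{eq:osl} once, we obtain
\begin{equation}\label{eq:support}
\sigma_F(u(\bar t),\bar\zeta)\le\sigma_F(\bar y,\bar\zeta)+L\theta(\bar t)\|a\|^2+\varepsilon.
\end{equation}

\emph{Step 4: Variation in time.} Suppose that $\bar t<T$, and fix $v\in A(\bar y)$. For small $s>0$ we have $(\bar t+s,\bar y)\in Q$. Apply \eqref{eq:integral} with the single pair $(\bar y,v)$ to $u$ and to all the $u_k$. Adding the inequalities with weights $\theta(\bar t)$ and $\lambda_k$ gives
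\begin{align*}
0&\le G(\bar t+s,\bar y)-G(\bar t,\bar y)\\
&\le\frac{\theta(\bar t+s)-\theta(\bar t)}2\|u(\bar t+s)-\bar y\|^2+\int_{\bar t}^{\bar t+s}\big(w(t)+\langle g(t)-v,\zeta(t)\rangle\big)\,dt.
\end{align*}
Here $\langle g(t),\zeta(t)\rangle\le\sigma_F(u(t),\bar\zeta)+L\|\zeta(t)-\bar\zeta\|$ a.e. Divide by $s$ and let $s\downarrow0$. The upper semicontinuity in (A1) and \eqref{eq:support} give
\begin{align*}
0&\le-L\theta(\bar t)\|a\|^2+w(\bar t)+\sigma_F(u(\bar t),\bar\zeta)-\langle v,\bar\zeta\rangle\\
&\le w(\bar t)+\varepsilon+\sigma_F(\bar y,\bar\zeta)-\langle v,\bar\zeta\rangle.
\end{align*}
Taking the infimum over $v$ and using $(\mathcal H)$, we find $W(\bar y)\le w(\bar t)+\varepsilon$, contrary to \eqref{eq:tube}.

Hence $\bar t=T$. Letting $\kappa\to+\infty$ in \eqref{eq:min} and using the lower semicontinuity of $V$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
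We apply Lemma~\ref{lem:boundary} in a compactification of the orbit.

\emph{Step 1: Compactification.} Equip $X:=\cl x([0,+\infty))\cup\{\infty\}$ with the chordal metric
\[
d(y,z):=\frac{\|y-z\|}{\sqrt{1+\|y\|^2}\sqrt{1+\|z\|^2}},\qquad d(y,\infty):=\frac1{\sqrt{1+\|y\|^2}}.
\]
By (A2), $X$ is compact. The cluster set $\Omega$ is $\omega(x)$ if $x$ is bounded and $\omega(x)\cup\{\infty\}$ otherwise.

We claim that $x$ is uniformly continuous for $d$. Fix $R\ge1$. The set $K_R:=\{y\in X\cap H:\|y\|\le R+1\}$ is compact, so $F$ is bounded on it by some $M$. If $x([s,t])\subseteq K_R$, then \eqref{eq:contr} gives
\[
\|x(t)-x(s)\|\le\sup_{y\in K_R}\|\Psi_{t-s}y-y\|+M(t-s)+\int_s^t\|e\|.
\]
By (A2), there is $\tau>0$ such that the right-hand side is less than $1/R$ whenever $0\le t-s\le\tau$.

Consider an interval of length $\tau$. If $\|x\|>R$ throughout, its image has $d$-diameter at most $2/R$. Otherwise $\|x\|\le R$ at some time, and the estimate prevents $\|x\|$ from reaching $R+1$ on the interval. The image then has diameter at most $1/R$. This proves the claim.

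\emph{Step 2: Limit trajectories are solutions.} Let $u=\lim x(t_k+\cdot)\in\cT$ with $u([a,b])\subseteq H$. On $[a,b]$ the convergence is uniform in norm. If $g$ is the selection associated with $x$, the functions $g(t_k+\cdot)$ are therefore uniformly bounded on $[a,b]$ for large $k$. A subsequence converges weakly in $L^2(a,b;H)$ to some $\bar g$. Since $e(t_k+\cdot)\to0$ in $L^1(a,b;H)$, passing to the limit in \eqref{eq:integral} shows that $u$ solves $\dot u\in\bar g-A(u)$.

By Mazur's lemma, suitable convex combinations of the tails of this subsequence converge to $\bar g$ a.e. Hence, for almost every $t$,
\[
\forall\zeta\in H,\quad\langle\zeta,\bar g(t)\rangle\le\limsup_k\sigma_F(x(t_k+t),\zeta)\le\sigma_F(u(t),\zeta).
\]
Thus $\bar g(t)\in F(u(t))$, and $u$ solves \eqref{eq:auto} on $[a,b]$. In particular, Theorem~\ref{thm:decrease} applies to $u$ on every compact interval that it spends in $\cO$.

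\emph{Step 3: A forward invariant set.} Let $c$ be as in (i). Let $P$ be the closure in $X$ of $\omega(x)\cap[V\le c]_{|S}$, and let $B:=\bd_\Omega P$. By lower semicontinuity, taking this closure adds at most the point $\infty$.

If $\infty\in B$, then $c$ is of type (c), which is excluded. Each point of $B$ therefore lies in $[V\le c]_{|S}$ and is a limit of points of $[V>c]_{|S}$. Since $c$ is not of type (a), $B$ is a compact subset of $H$ with
\[
B\subseteq B_c\subseteq\cO.
\]
Suppose that $u\in\cT$, $u(s)\in P$, and $u(b)\notin P$ for some $b>s$. Let $a$ be the last time in $[s,b]$ at which $u$ lies in $P$. Then $u(a)\in B\subseteq\cO$. By Step~2, $V(u(t))\le V(u(a))\le c$ for $t>a$ close to $a$, contrary to the choice of $a$. Hence no limit trajectory leaves $P$.

\emph{Step 4: Proof of} (i). Suppose that $P\ne\Omega$. By Lemma~\ref{lem:boundary}, the limit trajectories lying in $B$ form a nonempty set, which is compact and shift invariant. By Birkhoff's recurrence theorem, one of them satisfies $u(\tau_k+\cdot)\to u$ for some $\tau_k\to+\infty$. By Step~2, $u$ is a bounded complete solution and $V\circ u$ is nonincreasing. For $s<t$, lower semicontinuity gives
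\[
V(u(s))\le\liminf_kV(u(s+\tau_k))\le V(u(t))\le V(u(s)).
\]
Thus $c$ is of type (b), a contradiction. Therefore $P=\Omega$, and so $\omega(x)\subseteq[V\le c]_{|S}$. If this sublevel set is bounded, then $\infty\notin P=\Omega$, and $x$ is bounded.

\emph{Step 5: Proof of} (ii) \emph{and} (iii). By (i),
\begin{equation}\label{eq:interval}
[V(y),V(y'))\subseteq\Lambda\quad\text{whenever }y,y'\in\omega(x)\text{ and }V(y)<V(y').
\end{equation}
This proves (iii). Let $z\in\omega(x)\cap S_W^+$ and choose $u\in\cT$ with $u(0)=z$. On some interval $[-\delta,\delta]$, the trajectory $u$ stays in $S_W^+$. Since $V$ is finite on $S$, Step~2 gives
\[
V(u(\delta))<V(z)<V(u(-\delta)).
\]
By \eqref{eq:interval}, $V(z)\in\inte\Lambda$.
\end{proof}

We now turn to a condition that involves only the values and the jumps of $V$. Put
\[
Z:=S\setminus S_W^+,\qquad\overline V(z):=\inf_{r>0}\ \sup_{S\cap\ball(z;r)}V,\qquad\Gamma:=\R\cap\bigcup_{z\in Z}[V(z),\overline V(z)].
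\]

\begin{corollary}\label{cor:jumps}
Assume $(\mathcal H)$. Suppose that $x$ is bounded or that all the sets $[V\le c]_{|S}$ are bounded. If $V(S_W^+)\cap\inte\Gamma=\varnothing$, then $\omega(x)\subseteq S\setminus S_W^+$.

This applies, in particular, if $V|_S$ is continuous at each point of $Z$ and $V(S_W^+)\setminus V(Z)$ is dense in $V(S_W^+)$.
\end{corollary}

\begin{proof}
If $x$ is bounded, intersect $S$ with a closed ball containing its range. This can only shrink $S_W^+$ and $\Gamma$. In both cases there are then no values of type (c).

Let $c\in\Lambda$. If $c$ is of type (a), then $B_c$ meets $S\setminus\cO\subseteq Z$. Otherwise $B_c\subseteq\cO$ contains a complete solution along which $V$ is constant. By \eqref{eq:decrease}, $W$ vanishes a.e.\ along it, so again $B_c$ meets $Z$. Every $z\in B_c$ satisfies $V(z)\le c\le\overline V(z)$. Hence $\Lambda\subseteq\Gamma$, and Theorem~\ref{thm:main}(ii) applies.

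Under the continuity assumption, $\Gamma=V(Z)$. The density assumption then prevents $V(S_W^+)$ from meeting $\inte\Gamma$.
\end{proof}

\begin{remark}
In the setting of \cite[Theorem~3.2]{DST}, take $F=\{f\}$, $e=0$, and $\cO=\{y\in\ball(\bar y;\rho_{\bar y}):W(y)>0\}$, with the ball from the blanket assumptions there. Its hypothesis $(\mathcal H_1)$ implies $(\mathcal H)$, and its hypothesis $(\mathcal H_3)$ is the density condition above. Corollary~\ref{cor:jumps} thus gives its conclusion when $V|_S$ is continuous at the points of $Z$. Neither interiority nor its hypothesis $(\mathcal H_2)$, that $V$ equals its lower limit along $\dom A$, is needed.
\end{remark}

The next example shows that the continuity condition cannot simply be omitted.

\begin{example}[A jump at an equilibrium]\label{ex:counter}
In $\R^2$, let $A$ be the normal cone to $\cl\ball(0;3)$ and let $J$ be the rotation by $\pi/2$. Set $p:=(1,0)$, $q(y):=\|y\|^2-1$, and
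\[
f(y):=-q(y)^2y+\big(\|y-p\|^2+q(y)\big)Jy.
\]
Along the solution of \eqref{eq:single} starting at $(2,0)$, we have $\dot q=-2q^2(1+q)$, so $q$ is positive and decreases to $0$. Since $\frac d{dt}\ln q\ge-8q$, we get $\int_0^\infty q=+\infty$. The polar angle satisfies $\dot\vartheta\ge q$ and hence tends to $+\infty$. Thus $\omega(x)$ is the unit circle $S$.

Let $W(y):=\|y-p\|^2$ and
\[
V(\cos\vartheta,\sin\vartheta):=2\pi-\vartheta\quad(0<\vartheta\le2\pi),\qquad V:=+\infty\text{ off }S.
\]
Then $V\in\mathcal F(\R^2)$, and $V$ equals its lower limit at each point of $S$. At $y\in S\setminus\{p\}$, every proximal or Fr\'echet subgradient satisfies $\langle\zeta,Jy\rangle=-1$, so $\langle\zeta,f(y)\rangle=-W(y)$. At $p$ both sides vanish. Hence $(\mathcal H)$ holds with $\cO=\R^2$. Moreover,
\[
S_W^+=S\setminus\{p\},\qquad V(S_W^+)=(0,2\pi),\qquad V(Z)=\{0\}.
\]
The hypotheses of \cite[Theorem~3.2]{DST} are satisfied,\footnote{We read the third blanket assumption of \cite{DST} as specifying where the inequality is imposed. Read as a statement about the effective domain of $W$, it forces $S_W^+=S$, and the theorem has no content.} but $\omega(x)\not\subseteq\{p\}$. Step~2 of the proof there passes from $V(x_n)=c$ to $V(\lim x_n)=c$, which lower semicontinuity does not allow. In our terms, the equilibrium $p$ belongs to $B_c$ for all $c\in[0,2\pi)$. Thus $\Lambda=[0,2\pi)$ consists of values of type (b) only.
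\end{example}

\begin{example}[The other two types]
Keep $A$, $S$, and $V$ as above. Take $f(y)=Jy$, $\cO=\R^2\setminus\{p\}$, $W=1$, and $x(0)=p$. Then $(\mathcal H)$ holds, $\omega(x)=S$ meets $S_W^+$, and only type (a) occurs.

Next take $A=0$, $f(y)=(y_2,0)$, and $x=(\eta,\dot\eta)$ with $\eta(t):=(1+t)\sin\ln(1+t)$. This solves \eqref{eq:forced} with $e=(0,\ddot\eta)\to0$. The function $\eta$ crosses every level in both directions at arbitrarily late times, and $|\dot\eta(t_k)|\to1$ whenever $t_k\to+\infty$ with $\eta(t_k)$ bounded. Hence $\omega(x)=S:=\R\times\{-1,1\}$. Hypothesis $(\mathcal H)$ holds on $\cO=\R^2$ with $V=-y_1y_2$ and $W=y_2^2$. Here $\omega(x)=S_W^+$, and only type (c) occurs.

Thus none of the three types can be removed from the definition of $\Lambda$.
\end{example}

\section{Location via invariant sets}\label{sec:inv}

Theorem~\ref{thm:main} yields an invariance principle in which $V$ need not decrease, or even be finite, along $x$. For $\alpha\in\R$, let $\mathfrak M_\alpha$ be the union of the ranges of the bounded complete solutions of \eqref{eq:auto} lying in $[V=\alpha]_{|S}\setminus S_W^+$.

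\begin{corollary}
Assume {\rm(A1)--(A3)} and $(\mathcal H)$. Suppose that $\inte\Lambda=\varnothing$ and that all the sets $[V\le c]_{|S}$ are bounded. Then either $\|x(t)\|\to+\infty$, or $x$ is bounded and approaches a single connected component of $\mathfrak M_\alpha$ for some $\alpha$.
\end{corollary}

\begin{proof}
If $\|x(t)\|\not\to+\infty$, then $\omega(x)\ne\varnothing$ by (A2). By Theorem~\ref{thm:main}(ii) and (iii), $\omega(x)\subseteq[V=\alpha]_{|S}\setminus S_W^+$ for some $\alpha$. Part (i), applied with a nonexceptional $c>\alpha$, shows that $x$ is bounded. Its range is then relatively compact, so $\omega(x)$ is connected and attracts $x$. Step~2 of the proof of Theorem~\ref{thm:main} gives $\omega(x)\subseteq\mathfrak M_\alpha$.
\end{proof}

We finish with the converse. Let $F=\{f\}$, where $f$ is $L$-Lipschitz on $D$, and let $(\Phi_t)$ be the semiflow of \eqref{eq:single}. Let $S$ be nonempty and compact, with $\Phi_t(S)\subseteq S$ for $t\ge0$. Denote by $\mathcal R(S)$ the union of the sets $\omega(x)$ over all pairs $(x,e)$ that satisfy (A2) and $\omega(x)\subseteq S$. No location valid for all these solutions can be smaller than $\mathcal R(S)$.

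A point $z\in S$ is \emph{chain recurrent} if, for all $\delta,T>0$, there are $m\ge1$, points $z=z_0,\dots,z_m=z$ of $S$, and times $\tau_i\ge T$ with $\|\Phi_{\tau_i}z_i-z_{i+1}\|<\delta$. Let $\mathcal C$ be the set of such points. Conley's theorem \cite{Conley}, in its version for semiflows \cite{Patrao}, provides a continuous $V_0:S\to\R$ with the following properties: $V_0(\mathcal C)$ is nowhere dense, and for $t>0$ we have $V_0(\Phi_ty)\le V_0(y)$, with equality exactly when $y\in\mathcal C$. The link between $\mathcal C$ and asymptotically autonomous limit sets used below is classical for differential equations \cite{MST,BH}.

\begin{theorem}
In this setting, suppose that $S\subseteq\dom A$. Then there are lower semicontinuous functions $V$ and $W\ge0$, with $\dom V=S$, that satisfy $(\mathcal H)$ on $\cO=H$ and for which
\[
\inte\Lambda=\varnothing\qquad\text{and}\qquad S\setminus S_W^+=\mathcal R(S).
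\]
\end{theorem}

\begin{proof}
For $y\in S$, put
\[
V(y):=\int_0^1V_0(\Phi_sy)\,ds,\qquad W(y):=V_0(y)-V_0(\Phi_1y),
\]
and extend both functions by $+\infty$. They are continuous on $S$, and $S\setminus S_W^+=\mathcal C$. Moreover, $V=V_0$ on $\mathcal C$, and
\begin{equation}\label{eq:identity}
V(\Phi_ty)-V(y)=-\int_0^tW(\Phi_sy)\,ds\qquad(y\in S).
\end{equation}
Let $\zeta\in\partial_PV(y)$. As $y\in S\subseteq\dom A$, the right derivative of $\Phi_ty$ at $0$ is $f(y)-v$ for some $v\in A(y)$. The proximal inequality and \eqref{eq:identity} give $\langle\zeta,f(y)-v\rangle\le-W(y)$. Thus $(\mathcal H)$ holds.

Types (a) and (c) do not occur. By continuity, $V=c$ on $B_c$. By \eqref{eq:identity}, a solution in $S$ along which $V$ is constant lies in $\mathcal C$. Hence $\Lambda\subseteq V_0(\mathcal C)$ has empty interior, and Theorem~\ref{thm:main} gives $\mathcal R(S)\subseteq\mathcal C$.

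Conversely, let $z\in\mathcal C$. Concatenate chains from $z$ to $z$ with $T=1$ and $\delta=1,\frac12,\frac13,\dots$. This gives a function $y:[0,+\infty)\to S$ that solves \eqref{eq:single} on consecutive intervals $[s_j,s_{j+1})$ of length at least $1$. Its jumps at the times $s_j$ have sizes $\delta_j\to0$, and $y(s_j)=z$ infinitely often. Let $x$ solve
\[
\dot x\in f(x)-A(x)+(L+1)(y-x),\qquad x(0)=z,
\]
and put $\rho:=\|x-y\|$. On each $[s_j,s_{j+1})$, estimate \eqref{eq:contr2} gives $\rho(t)^2-\rho(s)^2\le-2\int_s^t\rho^2$ for all $s\le t$. Therefore
\[
\rho(t)\le\exp(s_j-t)\rho(s_j)\ \text{ on }[s_j,s_{j+1}),\qquad\rho(s_{j+1})\le\exp(-1)\rho(s_j)+\delta_{j+1}.
\]
It follows that $\rho(t)\to0$. Thus (A2) holds with $e:=(L+1)(y-x)$, and $z\in\omega(x)\subseteq S$.
\end{proof}

\section{Conclusion}

A proximal inequality for a lower semicontinuous pair locates $\omega$-limit sets for every maximally monotone operator, provided that the exceptional values take the jumps of $V$ into account. For single-valued Lipschitz perturbations and compact invariant subsets of $\dom A$, a suitable pair gives the smallest location that is stable under vanishing forcing. In infinite dimensions we still require bounded parts of the orbit to be relatively compact. The location of weak cluster points without this assumption is not addressed here.

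\end{document}
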